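# An Information-Theoretic Speed Limit for Evolution with Recombination

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution is a learning algorithm: selection transfers information from an environment into genomes. Calculations for additive fitness suggest that recombination greatly accelerates this transfer, but they leave open how much better a cleverer selection scheme could do. We answer this question for an infinite population under uniform crossover. Suppose genomes have $n$ bits, the mutation rate is $u\le1/4$, and a fraction $e^{-k}\le1/2$ of each generation survives. The most information a genome can hold after $g$ generations, over all environments and selection schemes, is
$$\Theta\big(\min\{n,\ kg^2,\ k/u^2\}\big).$$
For long genomes and strong selection we also determine the leading constant, which truncation selection on one additive trait attains. The quadratic upper bound extends, with a logarithmic factor, to finite populations that avoid inbreeding.

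## 1 Introduction

How quickly can a population learn? Kimura (1961) tied the information gained by selection to the fraction of individuals it removes. Worden (1995) proposed a speed limit of a few bits per generation. Without recombination this is easy to justify: if a fraction $e^{-k}$ survives each generation, a genome holds at most $kg$ nats after $g$ generations.

Recombination breaks this limit. MacKay (2003, Chapter 19) calculated that under additive fitness, an $n$-bit genome can gain order $\sqrt n$ bits per generation and tolerate a mutation rate of order $1/\sqrt n$. Watkins (2008) formulated the general question as one of channel capacity, with the selection rule as input and a sampled genome as output.

Calculations for particular fitness functions bound this capacity only from below. A selection rule could also exploit interactions among loci, use error-correcting codes, or match mates. An individual has up to $2^g$ selected ancestors, so direct accounting gives an exponential upper bound. The general bound of Hledík, Barton and Tkačik (2022) is proportional to the population size and becomes vacuous in the infinite-population limit. To our knowledge, no polynomial converse valid for all fitness functions was known in this limit.

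We prove a matching converse by tracking a Rényi divergence whose order decreases over time. Selection has a bounded effect on this divergence, and a hypercontractive inequality controls the effect of reproduction.

**Contributions.**

1. We bound the information acquired under any selection scheme by $k\min\{(g+\sqrt2-1)^2/2,\ 1/(8u^2)\}$ (Section 3).
2. We show that truncation selection attains the capacity up to a universal factor, and attains its leading constant under strong selection. We also show that other crossover rules can violate the bound (Section 4).
3. We extend the quadratic bound to finite populations in which mates are nearly unrelated (Section 5).

## 2 Problem Formulation

Logarithms are natural. A genome is a point of $\Omega=\{-1,1\}^n$, and its coordinates are called loci. We describe distributions on $\Omega$ and $\Omega^2$ by their densities with respect to the uniform measure. Norms of functions also refer to that measure.

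An *environment* is an arbitrary random variable $\theta$. The initial population is uniform: $f_0=1$. Generation $f_t$ is obtained from $f_{t-1}$ in three steps.

1. **Selection.** Couples are drawn from a density $H_t$ on $\Omega^2$. It may depend on $\theta$ and $t$ in any way, subject to
$$H_t(x,x')\le e^{2k}f_{t-1}(x)f_{t-1}(x').\tag{1}$$
2. **Uniform crossover.** Independently at each locus, the offspring copies one of its two parents, chosen by a fair coin.
3. **Mutation.** Each locus flips independently with probability $u\in[0,1/2)$.

We call $k>0$ the *load*. Condition (1) holds if individuals survive with arbitrary probabilities averaging at least $e^{-k}$ and the survivors mate at random. It holds for tournaments of size $\lambda$, with $k=\log\lambda$. It also permits selection on the compatibility of mates.

**Definition 1 (Capacity).** Given $\theta$, let $X_g$ be drawn from $f_g$. The capacity of evolution is
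$$\mathcal C(n,g,k,u)=\sup\ \mathbb I(\theta;X_g),$$
where the supremum ranges over all environments and all selection schemes satisfying (1).

Throughout, $g\ge1$, and we read $1/u$ as $\infty$ when $u=0$. We write
$$\rho=1-2u,\qquad \eta=\rho^2/2,\qquad \sigma=\sqrt{1-\eta},$$
and define
$$c_1=\rho,\qquad c_{t+1}=\rho(c_t+\sigma).$$
Since $\sigma\ge1-\rho$, this sequence is nondecreasing, with limit $\rho\sigma/(2u)$.

## 3 Information Grows at Most Quadratically

**Theorem 1 (Speed limit).** For all $n,g,k,u$,
$$\mathcal C(n,g,k,u)\ \le\ kc_g^2\ \le\ k\min\left\{\frac{(g+\sqrt2-1)^2}{2},\ \frac1{8u^2}\right\}.$$

For a density $f$ and $q>0$, let
$$D_q(f)=\frac1q\log\mathbb E f^{1+q},$$
with the expectation under the uniform measure. This is the Rényi divergence of order $1+q$. It is nondecreasing in $q$ and additive over products. Its limit $D_0(f)$ is the Kullback–Leibler divergence from the uniform measure. In particular,
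$$\mathbb I(\theta;X_g)\le\mathbb E_\theta D_0(f_g).\tag{2}$$

Tracking $D_0$ alone does not suffice. If a fraction $e^{-k}$ of an otherwise uniform population sits on a single genome, selection can multiply $D_0$ by nearly $e^k$. A positive $q$ accounts for such minorities before they are selected.

**Lemma 1 (Selection).** For $q>0$,
$$D_q(H_t)\le2D_q(f_{t-1})+2k(1+1/q).$$

*Proof.* Raise (1) to the power $1+q$ and integrate. ∎

The factor of two arises because a couple contains two genomes. Reproduction almost cancels it when $q$ is small.

**Lemma 2 (Reproduction).** For $q\ge0$,
$$D_q(f_t)\le\frac{\eta(1+q)}{1+\eta q}\,D_{\eta q}(H_t).$$

We prove Lemma 2 in Appendix A. The theorem follows by choosing $q$ to balance the two lemmas.

*Proof of Theorem 1.* Fix $\theta$ and define $q_t$ by
$$1/q_t=\sigma c_t-\eta.$$
These numbers are positive, because $\sigma c_t\ge\rho/\sqrt2>\eta$, and they are nonincreasing. We show by induction that
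$$D_q(f_t)\le\frac{1+q}{1+\eta q}\,kc_t^2\qquad\text{for }0\le q\le q_t.\tag{3}$$

Since $H_1\le e^{2k}$, every Rényi divergence of $H_1$ is at most $2k$. Lemma 2 and $2\eta=c_1^2$ give (3) for $t=1$.

Suppose (3) holds at time $t$. The definition of $q_t$ gives
$$\frac{1+q_t}{1+\eta q_t}=1+\frac{\sigma}{c_t},\qquad 1+\frac1{q_t}=\sigma c_t+\sigma^2.$$
Lemma 1 therefore yields
$$D_{q_t}(H_{t+1})\le2k(c_t^2+\sigma c_t)+2k(\sigma c_t+\sigma^2)=2k(c_t+\sigma)^2.$$
If $q\le q_{t+1}$, then $\eta q\le q_t$. By Lemma 2 and monotonicity in the order,
$$D_q(f_{t+1})\le\frac{1+q}{1+\eta q}\,k\rho^2(c_t+\sigma)^2,$$
which is (3) at time $t+1$.

Setting $q=0$ and applying (2) proves the first inequality. For the second, $\rho\sigma\le1/\sqrt2$ implies both $c_g\le1+(g-1)/\sqrt2$ and $c_g\le1/(2\sqrt2\,u)$. ∎

The theorem limits performance on every learning problem. For a reward function $r(\theta,x)$, let $B(v)$ be the infimum of $\mathbb I(\theta;X)$ over random genomes with $\mathbb E\,r(\theta,X)\ge v$. This rate-distortion quantity is the *bit-equivalent* of Xu, Zhu and Van Roy (2026).

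**Corollary 1.** If $\mathbb E\,r(\theta,X_g)\ge v$ and $B(v)>0$, then
$$g\ge\sqrt{2B(v)/k}-(\sqrt2-1)\qquad\text{and}\qquad u\le\sqrt{k/(8B(v))}.$$

At constant load, any task requiring $\Omega(n)$ nats thus needs $\Omega(\sqrt n)$ generations and a mutation rate of $O(1/\sqrt n)$. No fitness function improves on the orders MacKay obtained.

## 4 Truncation Selection Attains the Limit

### 4.1 Matching lower bounds

Let $\theta$ be uniform on $\Omega$. *Truncation selection* keeps the fraction $e^{-k}$ of the population with the largest score $\langle\theta,x\rangle$, breaks ties at random, and mates survivors at random.

Let $\iota_k$ be the mean of a standard normal variable conditioned on its upper tail of probability $e^{-k}$. Proofs for this section appear in Appendix B.

**Theorem 2 (Leading constant).** For all $g,k,u$,
$$\frac{\iota_k^2}{2}\,c_g^2\ \le\ \sup_n\mathcal C(n,g,k,u)\ \le\ kc_g^2.$$
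The lower bound is achieved by truncation selection as $n\to\infty$.

The ratio of the two bounds depends only on $k$. It equals $\pi\log2<2.2$ when half the population survives. It tends to one as $k\to\infty$, because $\iota_k\sim\sqrt{2k}$. Hence $kc_g^2$ is the asymptotically exact capacity under strong selection, uniformly in $g$ and $u$.

The next result covers every genome length.

**Theorem 3 (Capacity).** There is a universal $c>0$ such that, for all $n,g\ge1$, $k\ge\log2$ and $u\le1/4$,
$$c\min\{n,kg^2,k/u^2\}\ \le\ \mathcal C(n,g,k,u)\ \le\ \min\{n,kg^2,k/u^2\}.$$

### 4.2 The crossover rule matters

The quadratic law is specific to the way genomes are combined. A *mask* is a set of loci copied from the first parent, with the rest copied from the second.

**Proposition 1.**

(a) Under asexual reproduction, with survivor density at most $e^kf_{t-1}$, we have $\mathbb I(\theta;X_g)\le k\min\{g,1/u\}$.

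(b) Let $n=2^L\ge2$, $u=0$ and $k=\log2$. There are a sequence of masks, independent of $\theta\in\Omega$, and a selection scheme under which every genome equals $\theta$ within $(L+2)^2$ generations.

Part (a) recovers the classical limits of Kimura (1961) and Eigen (1971). Part (b) shows that having only two parents does not by itself imply any polynomial bound.

**Table 1.** Information at load $\log2$, with genome length unrestricted and no mutation.

| Reproduction | Information after $g$ generations | Source |
|---|---|---|
| Asexual | $O(g)$ | Proposition 1(a) |
| Uniform crossover | $\Theta(g^2)$ | Theorems 1–3 |
| Designed masks | $e^{\Omega(\sqrt g)}$ | Proposition 1(b) |

## 5 The Quadratic Bound Persists in Finite Populations

Now let each generation have $N\ge2$ members. The founders, in generation $0$, are independent and uniform given $\theta$. An algorithm that sees $\theta$ and all earlier generations chooses two parents in generation $t-1$ for each member of generation $t$. Offspring are produced independently by uniform crossover and mutation. Finally, the algorithm outputs any member $X$ of generation $g$. There is no constraint on the load.

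An *ancestral line* starts at an individual and repeatedly moves to a uniformly chosen parent until it reaches a founder. The *relatedness* of two individuals is the probability, given the pedigree, that independent lines starting from them share an individual.

**Theorem 4 (Finite populations).** There is a universal $C$ such that, if every couple has relatedness at most $10^{-4}$, then
$$\mathbb I(\theta;X)\le C\min\{g,1/u\}^2\log(Ng).$$

The dependence on population size is logarithmic, whereas counting all parent choices gives $O(gN\log N)$.

The relatedness condition can be met with $N=O(g)$. Divide each generation into $2^m$ families indexed by $\{0,1\}^m$, and select one member of each. In generation $t$, let family $a$ descend from the selected members of families $a$ and $a\oplus e_{t\bmod m}$. The lines of two mates stay apart until all $m$ coordinates have been randomized, after which their families are independent and uniform. Their relatedness is therefore at most $g/2^m$.

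The proof, in Appendix C, expands a genome in the random innovations of its ancestors. Low relatedness makes the coefficients of distant ancestors small in $\ell_2$. A maximal inequality then handles all pedigrees at once.

## 6 Discussion

### 6.1 Related work

**Information gained by selection.** The question goes back to Kimura (1961) and Worden (1995). The closest achievability calculations are those of MacKay (2003) and Watkins (2008); see also Peck and Waxman (2010). The closest general converse is that of Hledík, Barton and Tkačik (2022). They bound the accumulation rate by population size times the cost of selection, in a wider class of models. Their bound passes through the information in the whole population. We bound the information in one genome directly.

**Evolution as learning.** Mühlenbein and Schlierkamp-Voosen (1993) and Baum, Boneh and Garrett (1995) analyzed genetic algorithms on additive objectives. Our lower bounds are rigorous versions of the familiar response-to-selection calculation; the main new content is the converse. Kanade (2011) showed that suitably designed recombination can reduce the number of generations to a polylogarithm. Proposition 1(b) is an elementary example of that phenomenon.

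**Functional inequalities.** Caputo and Sinclair (2018) study entropy decay under recombination without selection. The one-locus inequality behind Lemma 2 is hypercontractivity of the binary erasure channel at erasure probability $1/2$, a channel analyzed by Nair and Wang (2016). We include a short proof. We also use Bonami's inequality (Bonami, 1970; O'Donnell, 2014).

### 6.2 Conclusion and limitations

Under uniform crossover, selection on a single additive trait is an order-optimal way to store information in a genome, and it is asymptotically optimal when selection is strong.

Three questions remain. First, the constant at a fixed load is undetermined, and the gap in Theorem 2 grows as $k\to0$. Second, Theorem 4 has a large constant, and we do not know whether its relatedness condition is needed. Third, we do not determine the capacity under linked crossover, which Proposition 1(b) shows can be far larger.

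## References

- E. Baum, D. Boneh and C. Garrett. On genetic algorithms. *COLT*, 1995.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 1970.
- P. Caputo and A. Sinclair. Entropy production in nonlinear recombination models. *Bernoulli*, 2018.
- M. Eigen. Selforganization of matter and the evolution of biological macromolecules. *Naturwissenschaften*, 1971.
- M. Hledík, N. Barton and G. Tkačik. Accumulation and maintenance of information in evolution. *PNAS*, 2022.
- V. Kanade. Evolution with recombination. *FOCS*, 2011.
- M. Kimura. Natural selection as the process of accumulating genetic information in adaptive evolution. *Genetical Research*, 1961.
- D. MacKay. *Information Theory, Inference, and Learning Algorithms*. Cambridge University Press, 2003.
- H. Mühlenbein and D. Schlierkamp-Voosen. Predictive models for the breeder genetic algorithm I. *Evolutionary Computation*, 1993.
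- C. Nair and Y. N. Wang. Evaluating hypercontractivity parameters using information measures. *ISIT*, 2016.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- J. Peck and D. Waxman. Is life impossible? Information, sex, and the origin of complex organisms. *Evolution*, 2010.
- C. Watkins. Selective breeding analysed as a communication channel: channel capacity as a fundamental limit on adaptive complexity. *SYNASC*, 2008.
- R. Worden. A speed limit for evolution. *Journal of Theoretical Biology*, 1995.
- W. Xu, Y. Zhu and B. Van Roy. An information-theoretic definition for open-ended learning. arXiv preprint, 2026.

## Appendix A: Proofs for Section 3

Let $T_\rho$ be the mutation operator, which multiplies the Fourier coefficient of a set $S$ by $\rho^{|S|}$. Bonami's inequality states that, for real $F$ on $\Omega$, $q>0$ and $0\le\rho\le1$,
$$\|T_\rho F\|_{1+q}\le\|F\|_{1+\rho^2q}.\tag{4}$$

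Let $X,X'$ be independent and uniform, and let $Z$ be their uniform crossover. Define
$$RH(z)=\mathbb E[H(X,X')\mid Z=z].$$
Since $Z$ is uniform, $f_t=T_\rho RH_t$.

**Lemma 3.** For $q>0$, $\|RH\|_{1+q}\le\|H\|_{1+q/2}$.

*Proof.* The adjoint of $R$ is $R^*G(x,x')=\mathbb E[G(Z)\mid X=x,X'=x']$. By duality it suffices to prove
$$\|R^*G\|_s\le\|G\|_r,\qquad r=1+1/q,\quad s=2r-1.$$
The operator $R^*$ is a tensor product over loci, and such inequalities tensorize by Minkowski's inequality when $s\ge r$. We may therefore take $n=1$ and $G\ge0$.

Normalize so that $G(\pm1)^r=1\pm y$ with $y\in[0,1]$. Put $\gamma=1/r\in(0,1)$ and
$$m_a(y)=\tfrac12\big[(1+y)^a+(1-y)^a\big].$$
The parents agree with probability $1/2$, so
$$2\|R^*G\|_s^s=m_{2-\gamma}(y)+m_\gamma(y)^{2/\gamma-1}.$$
This equals $2$ at $y=0$. Its derivative on $(0,1)$ is
$$\frac{2-\gamma}{2}\Big[(1+y)^{1-\gamma}-(1-y)^{1-\gamma}\Big]\left[1-\left(\frac{m_\gamma(y)^{2/\gamma}}{1-y^2}\right)^{1-\gamma}\right].$$
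The AM–GM inequality gives $m_\gamma(y)\ge(1-y^2)^{\gamma/2}$, so the derivative is nonpositive. Hence $\|R^*G\|_s\le1=\|G\|_r$. ∎

*Proof of Lemma 2.* By (4) and Lemma 3, $\|f_t\|_{1+q}\le\|H_t\|_{1+\eta q}$. Now use the identity $\log\|f\|_{1+q}=\frac q{1+q}D_q(f)$ on both sides. The case $q=0$ follows by continuity. ∎

## Appendix B: Proofs for Section 4

Under truncation selection with uniform $\theta$, the genome $X_g$ is marginally uniform and $D_0(f_g)$ does not depend on $\theta$. Thus $\mathbb I(\theta;X_g)=D_0(f_g)$, and we may compute with $\theta=(1,\dots,1)$.

Let $S(x)=\sum_ix_i$. Let $h_t$ be the density of the survivors of $f_{t-1}$, and put $a_t=\mathbb E_{h_t}S/n$. Then $\mathbb E_{f_g}S=\rho na_g$. The Donsker–Varadhan inequality and $\log\cosh\lambda\le\lambda^2/2$ give
$$D_0(f_g)\ge\sup_\lambda\big\{\lambda\rho na_g-n\lambda^2/2\big\}=\rho^2na_g^2/2.\tag{5}$$

Truncation maximizes the mean score among densities bounded by $e^kf_t$. Consequently, if $Z\sim f_t$ and $E$ is any event of probability at least $e^{-k}$ on the same probability space, then
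$$na_{t+1}\ge\mathbb E[S(Z)\mid E].\tag{6}$$

### B.1 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, fix $g,k,u$ and let $n\to\infty$. We use the fact that upper-tail means converge under convergence in distribution with bounded second moments. In particular, the central limit theorem gives $\sqrt n\,a_1\to\iota_k$.

Let $Z\sim f_t$ have parents $X,X'$ at Hamming distance $\Delta$, and write
$$S(Z)=\rho\,\frac{S(X)+S(X')}2+W.$$
Given the parents, $W$ is a sum of independent, bounded, centered variables with total variance $\rho^2\Delta+(1-\rho^2)n$.

We have $\max f_t\le\max H_t\le e^{2k}(\max f_{t-1})^2$, so the density of the parents is bounded independently of $n$. Hence $\Delta/n\to1/2$ in probability. The conditional law of $W/\sqrt n$ therefore converges in probability to $\mathcal N(0,\sigma^2)$.

Let $E$ be the event that $W$ falls in the upper fraction $e^{-k}$ of its conditional law, with ties randomized. This event is independent of the parents, and the conditional upper-tail mean of $W$ is always nonnegative. By (6) and Fatou's lemma,
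$$\liminf\sqrt n\,a_{t+1}\ge\rho\liminf\sqrt n\,a_t+\sigma\iota_k.$$
Induction gives $\liminf\rho\sqrt n\,a_g\ge\iota_kc_g$, and (5) completes the proof. ∎

### B.2 Proof of Theorem 3

The upper bound follows from Theorem 1 and $\mathbb I(\theta;X_g)\le n\log2$. For the lower bound, set
$$J=\lfloor k/\log2\rfloor\ge1,\qquad\beta=\sqrt{\frac{\min\{n,J\}}{6n}}.$$

We first claim that, for any $m\le n$ independent fair signs, there is a randomized event of probability $2^{-J}$ on which their sum has mean at least $\beta m$. This is trivial for $m=0$. Otherwise, split the signs into $j=\min\{m,J\}$ blocks, each of size at least $m/(2j)$. Require every block sum to be positive, resolving zeros by fair coins, and require $J-j$ further coins to show heads.

A sum of $\ell$ signs has fourth moment at most $3\ell^2$, so its mean absolute value is at least $\sqrt{\ell/3}$ by Hölder's inequality. The conditional mean of the total is thus at least $\sqrt{mj/6}\ge\beta m$, as claimed.

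Applied to the initial population, the claim gives $a_1\ge\beta$. In later generations, apply it to the crossover outcomes at the $\Delta$ loci where the parents differ. The resulting event is independent of the parents and of the mutations. By permutation symmetry, $\mathbb E\Delta=n(1-a_t^2)/2$. Hence (6) yields
$$a_{t+1}\ge\psi(a_t),\qquad\psi(a)=\rho\Big(a+\frac\beta2(1-a^2)\Big).$$

The map $\psi$ is increasing on $[0,1]$. Let $a_*=\min\{1/4,\beta/(12u)\}$. Since $\rho\ge1/2$, for $0\le a\le a_*$ we have
$$\psi(a)-a\ge-\frac\beta6+\frac{15\beta}{64}\ge\frac\beta{15}.$$
Therefore $a_g\ge\min\{a_*,\beta g/15\}$. Substituting into (5) and using $J\ge k/(2\log2)$ proves the theorem. ∎

### B.3 Proof of Proposition 1

(a) Mutation cannot increase the maximum of a density, so $f_g\le e^{kg}$ and $D_0(f_g)\le kg$. The survivor density has $D_1$ at most $D_1(f_{t-1})+2k$, so (4) gives
$$D_1(f_t)\le\frac{2\rho^2}{1+\rho^2}\big(D_1(f_{t-1})+2k\big).$$
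For $u>0$, iterating yields $D_1(f_g)\le4\rho^2k/(1-\rho^2)\le k/u$.

(b) Divide the loci into $M$ equal dyadic blocks, starting with $M=n$. We maintain the invariant that every block agrees with $\theta$ with the same probability $p>1/(2M)$. Initially $p=1/2$.

Merge adjacent blocks in pairs. In one generation without selection, copy the left half of each new block from the first parent and the right half from the second. Each of the $M/2$ new blocks is then correct with probability $p^2>1/(4M^2)$.

While this probability is at most $1/M$, genomes carrying a correct block have total mass at most $1/2$. Double their mass, scale down the rest, and copy the first parent entirely. This respects the load and doubles the probability of every correct block. At most $L+2$ such generations restore the invariant.

After $L$ merges, more than half the population equals $\theta$. One more generation removes the remainder. The total is at most $L(L+3)+1\le(L+2)^2$ generations. ∎

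## Appendix C: Proofs for Section 5

We identify a function $\varphi$ on $\Omega$ with its multilinear extension to $\mathbb C^n$.

### C.1 A maximal inequality

**Lemma 4.** Let $T\ge128$ and $G\ge1$, and set
$$K=\{z\in\mathbb R^T:\|z\|_1\le G,\ \|z\|_2^2\le1/256\}.$$
If $\varepsilon_1,\dots,\varepsilon_T$ are independent and uniform on $\Omega$, then
$$\mathbb E\sup_{z\in K}\Big|\varphi\Big(\sum_vz_v\varepsilon_v\Big)\Big|\le4T^2(3T)^{288G^2}\|\varphi\|_2.$$

*Proof.* **Step 1: a one-vector estimate.** For $a\ge0$ and $y\in\mathbb C^n$, define
$$V_a(y)^2=\sum_{S\subseteq[n]}a^{|S|}|\partial_S\varphi(y)|^2.$$
Then $V_0=|\varphi|$ and $V_1(0)=\|\varphi\|_2$. We claim that for $q\ge2$, $\zeta\in\mathbb C$ and uniform $\varepsilon$,
$$\|V_a(y+\zeta\varepsilon)\|_q\le V_{a+q|\zeta|^2}(y).\tag{7}$$
Inequality (4) implies $\|F\|_q^2\le\sum_Uq^{|U|}|\widehat F(U)|^2$. This extends to complex $F$ by the triangle inequality in $L^{q/2}$. Apply it to each $\partial_S\varphi(y+\zeta\varepsilon)$ and use the same triangle inequality. The square of the left side of (7) is then at most
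$$\sum_{S\cap U=\emptyset}a^{|S|}(q|\zeta|^2)^{|U|}|\partial_{S\cup U}\varphi(y)|^2=V_{a+q|\zeta|^2}(y)^2.$$

**Step 2: rounding the magnitudes.** For $z\in K$, let $z_1^*\ge\dots\ge z_T^*$ be its sorted absolute values. Let $j'$ be the largest power of two not exceeding $j$. Let $r_j$ be the smallest number of the form $2^{-i}$ that is at least $\max\{z_{j'}^*,1/T\}$.

The sequence $r$ is nonincreasing and dominates $z^*$. Since $j'\ge\lceil j/2\rceil$,
$$\sum_jr_j\le2(2G+1)\le6G,\qquad\sum_jr_j^2\le4\Big(\frac2{256}+\frac1T\Big)\le\frac1{16}.$$
Each such $r$ is determined by a monotone sequence of length $\lfloor\log_2T\rfloor+1$ with at most that many possible values. So there are at most $4T^2$ of them. Fix one, and put
$$q_j=2+\frac1{48Gr_j},\qquad b_j=4\sum_{i\ge j}q_ir_i^2.$$
Then $q_j$ is nondecreasing, $b_1\le1$, and $\sum_j1/q_j\le288G^2$.

**Step 3: removing one vector at a time.** For $A\subseteq[T]$ of size $j-1$, let $M_j(y,A)$ be the supremum of
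$$\Big|\varphi\Big(y+\sum_{i\ge j}w_i\varepsilon_{v_i}\Big)\Big|$$
over orderings $v_j,\dots,v_T$ of $[T]\setminus A$ and real numbers $|w_i|\le r_i$. We show by backward induction that
$$\|M_j(y,A)\|_{q_j}\le(3T)^{\sum_{i\ge j}1/q_i}\,V_{b_j}(y).\tag{8}$$
For $j=T+1$, with $q_{T+1}=q_T$, this is an equality.

For a polynomial $P$ and $|w|\le r_j$, subharmonicity and the Poisson kernel bound $|P(w)|^{q_j}$ by three times the average of $|P|^{q_j}$ on the circle of radius $2r_j$. Hence
$$M_j(y,A)^{q_j}\le3\sum_{v\notin A}\ \operatorname*{avg}_{|\zeta|=2r_j}M_{j+1}\big(y+\zeta\varepsilon_v,A\cup\{v\}\big)^{q_j}.$$
In each term, condition on $\varepsilon_v$ and apply the induction hypothesis, using $q_j\le q_{j+1}$. Then average over $\varepsilon_v$ with (7). This proves (8).

Finally, take $j=1$ and $y=0$, and sum over the possible sequences $r$. ∎

### C.2 Proof of Theorem 4

Condition on $\theta$, and let $\varphi\ge0$ on $\Omega$. Its extension is nonnegative on $[-1,1]^n$. Put $h=\min\{g,12\}$.

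**Step 1: recent ancestors.** A *recent pedigree* $\pi$ lists the index of the output and the indices of its ancestors, in a binary tree of depth $h$. There are at most $N^{2^{13}}$ such lists.

Fix $\pi$. For $g-h\le t\le g$, let $Y_t^\pi$ be $\rho^{g-t}$ times the average of the listed genomes in generation $t$, counted with multiplicity. Let $I_t$ indicate that the parent choices in generations $g-h+1,\dots,t$ agree with $\pi$.

Given the past and the parent choices for generation $t$, the coordinates of $Y_t^\pi$ are independent. When $I_t=1$, their mean is $Y_{t-1}^\pi$. By multilinearity, $I_t\varphi(Y_t^\pi)$ is a nonnegative supermartingale. Writing $\mathcal F$ for the history through generation $g-h$, we obtain
$$\mathbb E\big[\varphi(X)\mathbf 1\{X\text{ has recent pedigree }\pi\}\mid\mathcal F\big]\le\varphi(Y_{g-h}^\pi).\tag{9}$$

If $g\le12$, the right side has mean $\varphi(0)\le\|\varphi\|_2$, and (10) below follows by summing over $\pi$. Assume from now on that $g>12$.

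**Step 2: distant ancestors.** For an individual $v$ with parents $v',v''$, define its innovation by
$$\xi_v=X_v-\rho\,(X_{v'}+X_{v''})/2.$$
For a founder, let $\xi_v=X_v$. Expanding recursively gives $Y_{g-12}^\pi=\sum_vw_v^\pi\xi_v$, with $\mathcal F$-measurable coefficients.

Let $p_v$ be the probability that an ancestral line from the output visits $v$. For the true recent pedigree, $w_v^\pi=\rho^jp_v$ when $v$ lies $j\ge12$ generations back. Hence $\|w^\pi\|_1\le\min\{g,1/u\}$.

The sum $\sum_vp_v^2$ is the expected number of individuals shared by two independent lines from the output. Whenever they share one, they share an earlier one with conditional probability at most $(1+10^{-4})/2$. Thus
$$\sum_vp_v^2\le\frac2{1-10^{-4}}.$$
There are at most $2^j$ ancestors $j$ generations back, so that generation contributes at least $2^{-j}$ to the sum. Removing $j=0,\dots,11$ leaves
$$\|w^\pi\|_2^2\le\frac2{1-10^{-4}}-2+2^{-11}<\frac1{1024}.$$
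Therefore $2w^\pi\in K$, where $K$ is the set in Lemma 4 with $G=2\min\{g,1/u\}$ and $T=\max\{128,Ng\}$. We pad with zero innovations if necessary. Summing (9) over $\pi$, on the $\mathcal F$-measurable events $\{2w^\pi\in K\}$, gives
$$\mathbb E\varphi(X)\le N^{2^{13}}\ \mathbb E\sup_{z\in K}\Big|\varphi\Big(\sum_vz_v\xi_v/2\Big)\Big|.$$

**Step 3: comparison with independent signs.** Ordered by birth and then by locus, the scalars $\xi_{v,i}/2$ are martingale differences in $[-1,1]$. The supremum above is convex in each scalar separately, because $K$ is deterministic and $\varphi$ is multilinear. Replacing these scalars by independent fair signs, from last to first, can only increase its expectation. Lemma 4 now gives
$$\mathbb E\varphi(X)\le\Lambda\|\varphi\|_2,\qquad\log\Lambda=O\big(\min\{g,1/u\}^2\log(Ng)\big).\tag{10}$$

Take $\varphi=f$, the conditional density of $X$ given $\theta$. Then (10) reads $\|f\|_2^2\le\Lambda\|f\|_2$, so
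$$D_0(f)\le D_1(f)\le2\log\Lambda.$$
Averaging over $\theta$, as in (2), proves the theorem. ∎
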